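# Policy Gradient Competes with Every Finite-Memory Controller in Time-Varying Online LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

For online LQR with unknown system matrices that drift by $O(1/T)$ per step, Zhang gives $O(\sqrt{T\log^3T})$ regret against strongly stable linear policies with constantly many segments. Under drift, such policies can cost $\Omega(T)$ more than nonlinear ones. We prove that a preconditioned policy gradient method has $O(\sqrt T)$ expected regret against *all measurable* feedback laws with constant memory and constantly many segments, stable or not. More generally, against policies that have $S$ equal segments and see the last $h$ states, we show that the minimax regret is
$$\Theta\Big(\min\Big\{\sqrt{T(S+\sqrt h)},\ T^{3/5}\Big\}\Big),$$
with no logarithmic gap. The upper bound also extends to much faster drift.

## 1 Introduction

The usual benchmark in online LQR is the best linear policy. For a fixed system this loses nothing, because a linear policy is optimal. For a drifting system it can lose a great deal. Recent states carry information about the current system matrices, and a nonlinear feedback law can use this information without having a clock.

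Two kinds of guarantee are available for drift $O(1/T)$ per step. Zhang [1] gives $\tilde O(\sqrt T)$ regret against piecewise-linear policies. Luo, Gupta and Kolar [2] compete with all causal policies, at the larger rate $\tilde O(T^{3/5})$. This leaves open how large the benchmark can be while the regret stays at $\sqrt T$.

We show that nonlinearity costs nothing in the rate, and that memory $h$ costs a factor of $h^{1/4}$ until the rate reaches $T^{3/5}$. Our learner plays only linear policies and never searches the comparator class. The key step is to prove that the mean trajectory of the preconditioned gradient update is as good as every policy in the class, up to the stated regret.

## 2 Related Works

**Online LQR.** For a fixed unknown system, $\tilde O(\sqrt T)$ regret is attained by optimism [3, 4], certainty equivalence [5, 6] and model-free policy gradient [8]. Lower bounds of order $\sqrt T$ appear in [6, 7]. Our lower bound concatenates copies of the scalar instance of [7], following the approach of [2]. We add a state coordinate from which a comparator can read the time.

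**Time-Varying Systems.** The closest work is [1]. We take from it the model, the block structure, the separate estimation of $A+BK$ and $B$, and the cyclic learning rate. None of its results is used in our proofs.

The algorithm of [2] has optimal dynamic regret $\tilde O(V^{2/5}T^{3/5})$ for total variation $V$, given a stabilizing controller for every step. Unlike ours, it allows jumps and does not need to know $V$. For drift $O(1/T)$ its bound is $\tilde O(T^{3/5})$, the best earlier guarantee we know of against our class.

With non-stochastic noise, [9] competes with disturbance-response policies up to a system variability term, and inefficiently with linear state feedback. The gradient methods of [10, 11] treat finitely parametrized classes of contractive policies.

**Policy Gradient.** Our update is the natural policy gradient [12], analyzed for offline LQR in [13]. The idea of measuring a potential under the comparator's state distribution comes from [14]. Here that distribution drifts and need not mix, so we replace it by a Gaussian one, using a shifted chain rule for relative entropy in the spirit of [15]. Aborting on a rare failure event follows [7], and our fallback controller is a form of consistent model chasing [16, 17].

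## 3 Background

**Time-varying LQR.** Starting from $x_1=0$, the state evolves as
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^d,\ u_t\in\mathbb R^k .$$
The sequence $\theta_t=(A_t,B_t)$ is fixed in advance and hidden from the learner. We put $\theta_t=\theta_T$ for $t>T$. The stage cost $c(x,u)=x^\top Qx+u^\top Ru$ is known. The total cost of a policy or algorithm is $\mathcal C(\pi)=\sum_{t=1}^T\mathbb E\,c(x_t,u_t)\in[0,\infty]$.

**Definition 3.1 (Strong stability [18]).** A gain $K$ is $(\kappa,\gamma)$-strongly stable for $(A,B)$ if $A+BK=HLH^{-1}$, where $\|L\|_2\le1-\gamma$ and $\|K\|_2,\|H\|_2,\|H^{-1}\|_2\le\kappa$.

**Definition 3.2 (Comparator class).** Fix a partition of $\{1,\dots,T\}$ into $S$ intervals, called segments. A *breakpoint* is the first time of a segment other than the first. The class $\Pi_{S,h}$ consists of all policies
$$u_t=\pi_i(x_{t-h+1},\dots,x_t)\qquad\text{for $t$ in segment }i,$$
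where $\pi_1,\dots,\pi_S$ are arbitrary measurable maps and $x_s=0$ for $s\le0$.

**Frozen systems.** For a stable matrix $F$, let $P(F,K)$ and $\Sigma(F)$ solve
$$P=Q+K^\top RK+F^\top PF,\qquad \Sigma=I+F\Sigma F^\top .$$
For $\theta=(A,B)$, $F=A+BK$ and $P=P(F,K)$, define
$$J_\theta(K)=\operatorname{Tr}P,\qquad E_\theta(K)=RK+B^\top PF .$$
With unit noise, $J_\theta$ is the steady-state cost, and $\nabla J_\theta=2E_\theta\Sigma$. A stabilizable $\theta$ has a Riccati solution $P^*(\theta)$ and optimal gain $K^*(\theta)=-(R+B^\top P^*B)^{-1}B^\top P^*A$. These satisfy $E_\theta(K^*)=0$, and $P^*\preceq P(A+BK,K)$ for every stabilizing $K$, with equality at $K^*$.

**Additional notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Also $\langle M,M'\rangle=\operatorname{Tr}(M^\top M')$, $\|x\|_P^2=x^\top Px$ and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

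**Standard inequalities.** Let $p\ge2$.

- **(F1)** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L^p}\le(p-1)\|X\|_{L^2}$ [19].
- **(F2)** Random vectors with $\mathbb E[Y\mid X]=0$ satisfy $\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$ [20].
- **(F3)** Densities $\mu,\nu$ satisfy $\int(\sqrt\mu-\sqrt\nu)^2\le\mathrm{KL}(\mu\|\nu)$. For $f\ge0$, the Donsker–Varadhan inequality gives $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$.

## 4 Main Result

**Assumptions.** We use the assumptions of [1], with a general drift rate $\delta$.

1. **Slow drift:** $\|A_{t+1}-A_t\|_2,\|B_{t+1}-B_t\|_2\le\delta$.
2. **Stabilizability:** each $\theta_t$ lies in the compact set $\Theta$ of systems that have $\|A\|_2,\|B\|_2\le D$ and admit a $(\kappa,\gamma)$-strongly stable gain.
3. **Gaussian noise:** the $w_t$ are i.i.d. $N(0,\sigma_w^2I)$.
4. **Conditioned costs:** the eigenvalues of $Q$ and $R$ lie in $[\alpha,\beta]$.
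5. **Stable start:** the learner is given a gain $K_0$ that is $(\kappa,\gamma)$-strongly stable for $\theta_1$.

The *relevant constants* are $d,k,D,\kappa,\gamma,\alpha,\beta,\sigma_w$ and their inverses. The learner knows these, as well as $T,\delta,h$ and the segments.

**Theorem 4.1 (Main).** *There are polynomials $C_0,C_1$ in the relevant constants such that the following holds. Let $T\ge2$ and $1/T\le\delta\le(C_0\log T)^{-20}$. For every $h\ge1$ and every partition into $S$ segments, Algorithm 1 satisfies*
$$\mathcal C(\mathrm{Alg})-\inf_{\pi\in\Pi_{S,h}}\mathcal C(\pi)\le C_1\min\Big\{\sqrt{ST}+T\delta^{1/2}h^{1/4},\ T\delta^{2/5}\Big\}.$$
*In particular, for drift $O(1/T)$ the regret is $O(\min\{\sqrt{T(S+\sqrt h)},T^{3/5}\})$.*

**Theorem 4.2 (Lower bound).** *There are absolute constants $c,T_0>0$ such that the following holds. Let $T\ge T_0$, $\delta=1/T$, $h\ge1$, and suppose no segment is longer than $2T/S$. For every learner there is an instance with $d=2$, $k=1$, $\gamma=1/2$ and $D=\kappa=\alpha=\beta=\sigma_w=1$ on which its regret against $\Pi_{S,h}$ is at least*
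$$c\min\Big\{\sqrt{T(S+\sqrt h)},\ T^{3/5}\Big\}.$$

**Proposition 4.3 (Separation).** *Fix $S$, take equal segments, and let $T\to\infty$. There are instances with $\delta=1/T$ and the constants of Theorem 4.2 on which some policy in $\Pi_{S,1}$ costs $\Omega(T)$ less than every policy that plays a fixed gain on each segment.*

**Remarks.**

- The class in [1] is contained in $\Pi_{S,1}$ with $S=O(1)$. Theorem 4.1 removes the factor $\log^{3/2}T$ from that result, and it drops the linearity, stability and memorylessness of the comparator. By Proposition 4.3, a bound against the class of [1] does not by itself imply sublinear regret against ours.
- For drift $O(1/T)$, the exponent improves on the $3/5$ of [2] whenever $S+\sqrt h$ is polynomially smaller than $T^{1/5}$. For $h\ge\delta^{-2/5}$ our proof covers all causal policies and recovers the exponents of [2].
- Algorithm 1 takes polynomial time per step unless it aborts, which has probability at most $3T\exp(-\delta^{-1/20}/\mathrm{poly})$. The fallback used after an abort is needed only to bound the expectation, and we do not claim that it is efficient.

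Rescaling states and actions preserves $\Pi_{S,h}$, so we take $\sigma_w=1$. Below, $C$ denotes a polynomial in the relevant constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

## 5 The Preconditioned Policy Gradient Update

The update is $K\leftarrow K-\eta E_\theta(K)$. For $P=P(A+BK,K)$ and any action $u=Kx+v$, expanding the squares gives the advantage identity of [13]:
$$c(x,u)+\|Ax+Bu\|_P^2-\|x\|_P^2=2v^\top E_\theta(K)x+\|v\|^2_{R+B^\top PB}.\tag{1}$$
The deviation $v$ need not be linear in $x$. The quadratic term is at least $\alpha\|v\|^2$, so a comparator can gain only through the linear term.

Here is the idea that Section 7.3 makes rigorous. For a fixed comparator map, one update changes $v$ by $\eta Ex$. If the law of the comparator's input stayed fixed, $M=\mathbb E[vx^\top]$ would change by $\eta E\Sigma$. The linear term $2\langle E,M\rangle$ would then be, to first order, the increment of the nonnegative potential $\operatorname{Tr}(M\Sigma^{-1}M^\top)/\eta$, and it would telescope. In fact the law of $h$ consecutive states moves at speed about $\delta\sqrt h$. If the learner moves faster than this, the quadratic term absorbs the error.

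We also need some local properties of the update.

**Lemma 5.1.** *There are $r,\rho\in(0,1)$ with $1/r,\ 1/(1-\rho)\lesssim1$ such that the following hold for every $\theta\in\Theta$, with $K^*=K^*(\theta)$ and $P^*=P^*(\theta)$.*

*(a) We have $P^*\succeq\alpha I$ and $\|P^*\|+\|K^*\|\lesssim1$. On the region $\|\theta'-\theta\|,\|K-K^*\|,\|\Xi\|\le2r$, the matrix $F=A'+B'K+\Xi$ contracts $\|\cdot\|_{P^*}$ by the factor $\rho$. On this region $P(F,K)$, $\Sigma(F)$ and their first two derivatives have norm $\lesssim1$.*

*(b) If $\|\theta'-\theta\|\le r$, then $\theta'$ is stabilizable and $\|K^*(\theta')-K^*\|+\|P^*(\theta')-P^*\|\lesssim\|\theta'-\theta\|$.*

*(c) For $0<\eta\le r$, the map $K\mapsto K-\eta E_\theta(K)$ fixes $K^*$ and is $(1-\alpha\eta/2)$-Lipschitz on $\|K-K^*\|\le r$.*

*Proof.* (a) Comparison with a strongly stable gain gives $\|P^*\|_2\le\beta(1+\kappa^2)\kappa^4/\gamma$. With $F^*=A+BK^*$, the Lyapunov equation gives $K^{*\top}RK^*\preceq P^*$ and $F^{*\top}P^*F^*\preceq P^*-\alpha I$. Thus $F^*$ is a contraction with inverse-polynomial margin, and so is $F$ when $r$ is small. Each derivative of $P$ or $\Sigma$ solves a Lyapunov equation in $F$ whose data involve only lower derivatives. The solution operator has norm at most $\sum_i\|F^i\|_2^2\lesssim1$.

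(b) By (a), $P^*(\theta')\preceq P(A'+B'K^*,K^*)\preceq P^*+C\|\theta'-\theta\|I$. After its first sentence, the proof of (a) used only bounds on $\|\theta\|$ and $\|P^*\|$. We may therefore shrink $r$ and exchange $\theta$ with $\theta'$. The bound for $K^*$ follows from its formula.

(c) The differential of $P$ in $K$ satisfies $dP=F^\top dP\,F+dK^\top E+E^\top dK$, so it vanishes at $K^*$. Hence the derivative of $E_\theta$ at $K^*$ is left multiplication by $R+B^\top P^*B$, whose eigenvalues lie in $[\alpha,C]$. For small $r$, the derivative varies by at most $\alpha/2$ on the ball. ∎

## 6 Algorithm

**Blocks.** Set
$$m=\Big\lfloor\max\Big\{\delta^{-2/5},\ \min\big(\sqrt{T/S},\ \delta^{-1/2}h^{-1/4}\big)\Big\}\Big\rfloor .$$
Then
$$m^2\delta\le1,\qquad m\le T/m,\qquad m\ge\tfrac12(C_0\log T)^8.\tag{2}$$
Block $j\ge0$ consists of the $m$ times starting at $t_j=jm+1$. The last complete block is $N=\lfloor T/m\rfloor-1$. We write $j(t)$ for the block containing $t$.

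**Cyclic learning rate schedule.** Blocks $1,2,\dots$ are grouped into consecutive cycles. A cycle ends when it has $m$ blocks or reaches block $N$. If $S\le T/m^2$, it also ends with any block containing a breakpoint. Blocks $1,\dots,N$ thus form at most $2T/m^2$ cycles.

If block $j\ge1$ has $i$ predecessors in its cycle, put
$$\eta_j=\frac{\Lambda}{\Lambda^2+i},\qquad\sigma_j^2=\sqrt{\eta_j/m}.$$
Also put $\sigma_0=1$. Here $\Lambda$ is a sufficiently large polynomial in the relevant constants. **The constants $C$ never depend on $\Lambda$.** We choose $C_0$ after $\Lambda$, so that in particular $m\ge\Lambda^2$. For $j\ge1$,
$$\frac{\Lambda}{2m}\le\eta_j\le\frac1\Lambda,\qquad\frac1{\eta_{j+1}}\le\frac1{\eta_j}+\frac1\Lambda,\qquad\frac1m\le\sigma_j^2\le\frac1{\sqrt m}.\tag{3}$$
Summing cycle by cycle gives
$$\sum_{j=1}^N\eta_j^2\le\frac{4T}{m^2},\qquad\sum_{j=1}^N\sigma_j^2\le\frac{4\sqrt\Lambda\,T}{m^2}.\tag{4}$$

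> **Algorithm 1: Policy gradient learner.** For $j=0,1,\dots$, until time $T$:
> 1. During block $j$, play $u_t=K_jx_t+\sigma_j\xi_t$ with independent $\xi_t\sim N(0,I_k)$.
> 2. Obtain $(\hat F_j,\hat B_j)$ from Algorithm 2.
> 3. If $j=0$, set $\hat\theta=(\hat F_0-\hat B_0K_0,\hat B_0)$ and $K_1=K^*(\hat\theta)$.
> 4. If $j\ge1$, set $\hat E_j=RK_j+\hat B_j^\top P(\hat F_j,K_j)\hat F_j$ and $K_{j+1}=K_j-\eta_j\hat E_j$.
>
> Abort and run Algorithm 3 for the remaining time as soon as $\|x_t\|^2>\sqrt m$, or $\|K_{j+1}\|>m$, or some quantity above is undefined.

> **Algorithm 2: System estimation.** With sums over block $j$, set $G_0=\frac1m\sum x_tx_t^\top$ and $G_1=\frac1m\sum x_{t+1}x_t^\top$. Return
> $$\hat F_j=G_1G_0^{-1},\qquad\hat B_j=\frac1{m\sigma_j}\sum x_{t+1}\xi_t^\top .$$

> **Algorithm 3: Fallback.** Let $z_t=(x_t,u_t)$ and $\mathrm{res}_t(\theta)=\|x_{t+1}-\theta z_t\|/(\|z_t\|+T)$. Work in rounds of $\Lambda^3$ steps, starting each round with any $\hat\theta\in\Theta$. At each step:
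> 1. Play $u_t=K^*(\hat\theta)x_t$.
> 2. If $\mathrm{res}_t(\hat\theta)>1/\Lambda$, call $t$ a *mistake*. Replace $\hat\theta$ by a model in $\Theta$ that minimizes the largest residual over this round's mistakes.

## 7 Analysis

**Proof Overview.** By the choice of $m$, it suffices to bound the regret by $C\Lambda T/m$. We first show that the gains concentrate around a deterministic path $\bar K_j$ that makes nearly exact gradient steps. Lemma 7.5 bounds the learner's cost from above in terms of this path. Lemma 7.6 bounds every comparator's cost from below in terms of the same path.

Write $J_j,E_j,K_j^*$ for the objects attached to the frozen system $\theta_{t_j}$. Let $\mathcal B_j=\{K:\|K-K_j^*\|\le r\}$ and $F_j=A_{t_j}+B_{t_j}K_j$. Over one block the system moves by at most $Cm\delta\le C/m$.

### 7.1 Maintaining Stability

We analyze a *corrected process*. It uses the same noise as Algorithm 1, never aborts, and makes three corrections.

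- **(C1)** If $\|x_{t_j}\|^2>\sqrt m$, it replaces $(\hat F_j,\hat B_j)$ by $(F_j,B_{t_j})$.
- **(C2)** For $j\ge1$, it replaces $\hat F_j$ by $F_j$ if $\hat F_j$ is undefined or $\|\hat F_j-F_j\|\ge r$. For $j=0$ it does the same with $\hat\theta$ and $\theta_1$.
- **(C3)** It projects the newly computed gain $K'_{j+1}$ onto $\mathcal B_{j+1}$ to obtain $K_{j+1}$.

Lemmas 7.1–7.4 concern this process.

**Lemma 7.1.** *After enlarging $\rho$, still with $1/(1-\rho)\lesssim1$, the following holds. Let $\tilde K_0\in\{K_0,K_0^*\}$ and $\tilde K_j\in\mathcal B_j$ for $j\ge1$. Every product of $n$ consecutive matrices $A_t+B_t\tilde K_{j(t)}$ has norm $\lesssim\rho^n$. In particular, $\|x_t\|_{L^p}\lesssim p$ for $p\ge2$.*

*Proof.* By Lemma 5.1(a), the matrices of block $j$ contract the norm defined by $P^*(\theta_{t_j})$. By Lemma 5.1(b), passing to the next block's norm costs a factor $1+C/m\le\rho^{-1/2}$. If $\tilde K_0=K_0$, the matrices of block 0 instead contract $\|H^{-1}x\|$ by $1-\gamma/2$, which requires one more change of norm. The moment bound follows by unrolling the dynamics. ∎

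### 7.2 System Estimation

**Lemma 7.2.** *Let $p\ge2$. The error tested in (C2), capped at 1 and set to 1 when undefined, has $L^p$ norm $\lesssim pm^{-1/2}$. For $1\le j\le N$,*
$$\hat E_j=E_j(K_j)+Z_j+e_j,\qquad\|Z_j\|_{L^p}\lesssim\frac p{\sigma_j\sqrt m},\qquad\|e_j\|_{L^p}\lesssim\frac{p^2}{\sqrt m},$$
*where $Z_j$ has mean zero given the history up to $x_{t_j}$.*

*Proof.* Condition on that history. If (C1) applies, all errors vanish. Otherwise, stack $x_{t_j},\dots,x_{t_{j+1}}$ and the $\xi_t$ of the block into one vector. By Lemma 7.1, this vector is Gaussian, its mean has norm $\lesssim m^{1/4}$, and its covariance has operator norm $\lesssim1$.

Each entry of $mG_0$, $mG_1$ and $m\sigma_j\hat B_j$ is a quadratic form in this vector, with a matrix of operator norm at most 1. Its variance is therefore $\lesssim m$. By (F1), $G_0$, $G_1$ and $\sigma_j\hat B_j$ are within $Cpm^{-1/2}$ of their means in $L^p$. The dynamics give
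$$\mathbb E\hat B_j=\frac1m\sum_tB_t,\qquad\mathbb EG_0\succeq\tfrac12I,\qquad\|\mathbb E(G_1-F_jG_0)\|\lesssim m\delta .$$
If $\|G_0-\mathbb EG_0\|\le1/4$, then $\|G_0^{-1}\|_2\le4$. Hence in all cases
$$\min(\|\hat F_j-F_j\|,1)\le4\|G_1-F_jG_0\|+4\|G_0-\mathbb EG_0\|.$$
This proves the first claim for $j\ge1$. For $j=0$, combine it with the bound on $\hat B_0$, using $\sigma_0=1$.

After (C2), put $P=P(F_j,K_j)$ and $\hat P=P(\hat F_j,K_j)$, and define
$$Z_j=(\hat B_j-\mathbb E\hat B_j)^\top PF_j,\qquad e_j=(\mathbb E\hat B_j-B_{t_j})^\top PF_j+\hat B_j^\top(\hat P\hat F_j-PF_j).$$
Since $m\sigma_j^2\ge1$, we have $\|\hat B_j\|_{L^{2p}}\lesssim p$. Lemma 5.1(a) and Cauchy–Schwarz give the stated bounds. ∎

We use the following tracking bound twice. If $L\in\mathcal B_j$ and $L'=L-\eta_j(E_j(L)+b)$, then
$$\|L'-K^*_{j+1}\|\le(1-\alpha\eta_j/2)\|L-K_j^*\|+\eta_j\big(\|b\|+Cm^2\delta/\Lambda\big).\tag{5}$$
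It follows from Lemma 5.1(b,c), because $m\delta\le2\eta_jm^2\delta/\Lambda$ by (3).

Define the noiseless path by $L_1=K_1^*$ and $L_{j+1}=L_j-\eta_jE_j(L_j)$. Induction with (5) gives $\|L_j-K_j^*\|\le C/\Lambda\le r/2$.

**Lemma 7.3.** *For $p\ge2$ and $1\le j\le N+1$, we have $\|K_j-L_j\|_{L^p}\le\|K_j'-L_j\|_{L^p}\lesssim p^2\sigma_j$.*

*Proof.* The first inequality holds because $L_j\in\mathcal B_j$. Put $y_j=\|K_j'-L_j\|_{L^p}$ and $a=\alpha/2$. Lemmas 7.2 and 5.1(b) give $y_1\lesssim pm^{-1/2}\le p\sigma_1$. By Lemma 5.1(c), (F2) and Young's inequality,
$$\begin{aligned}y_{j+1}^2&\le(1+a\eta_j)\big[(1-a\eta_j)^2y_j^2+p\eta_j^2\|Z_j\|_{L^p}^2\big]+\Big(1+\frac1{a\eta_j}\Big)\eta_j^2\|e_j\|_{L^p}^2\\&\le(1-a\eta_j)y_j^2+Cp^4\eta_j\sigma_j^2 .\end{aligned}$$
The last line uses $\eta_j/(m\sigma_j^2)=\sigma_j^2\ge1/m$. By (3),
$$\sigma_{j+1}^2\ge(1-\eta_j/\Lambda)\sigma_j^2\ge(1-a\eta_j/2)\sigma_j^2 .$$
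Induction now gives $y_j^2\le(2C/a)p^4\sigma_j^2$. ∎

For $j\ge1$, let $\bar K_j=\mathbb EK_j\in\mathcal B_j$ and $\bar E_j=E_j(\bar K_j)$. Put
$$\zeta=m^{-1/2}+m^2\delta/\Lambda\le2/\Lambda .$$

**Lemma 7.4 (Mean path).** *For $1\le j\le N$,*
$$\bar K_{j+1}=\bar K_j-\eta_j(\bar E_j+b_j),\qquad\|b_j\|\lesssim m^{-1/2},\qquad\|\bar K_j-K_j^*\|+\|\bar E_j\|\lesssim\zeta .$$

*Proof.* Taking expectations in the update gives
$$b_j=\big(\mathbb E[E_j(K_j)]-\bar E_j\big)+\mathbb Ee_j-\mathbb E[K_{j+1}-K'_{j+1}]/\eta_j .$$
By Taylor's theorem and Lemma 7.3, the first term has norm $\lesssim\mathbb E\|K_j-\bar K_j\|^2\lesssim\sigma_j^2\le m^{-1/2}$. Lemma 7.2 bounds the second.

The projection acts only if $\|K'_{j+1}-L_{j+1}\|>r/2$, and it moves the gain by at most this distance. Its expected displacement is thus $\lesssim\mathbb E\|K'_{j+1}-L_{j+1}\|^6\lesssim m^{-3/2}$. Since $\eta_j\ge1/m$, the third term is $\lesssim m^{-1/2}$.

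Finally, iterate (5) from $\|\bar K_1-K_1^*\|\lesssim m^{-1/2}$, and use $E_j(K_j^*)=0$. ∎

### 7.3 Bounding the Regret

Let $t$ lie in block $j$, and let $K\in\mathcal B_j$ be determined at the start of the block. Put $P=P(A_{t_j}+B_{t_j}K,K)$ and $u_t=Kx_t+v_t$. Averaging over $w_t$ and applying (1) gives
$$c(x_t,u_t)+\mathbb E_{w_t}\|x_{t+1}\|_P^2-\|x_t\|_P^2=J_j(K)+2v_t^\top E_j(K)x_t+\|v_t\|^2_{R+B_{t_j}^\top PB_{t_j}}+\mathrm{err}_t,\tag{6}$$
where the drift within the block contributes $|\mathrm{err}_t|\lesssim(\|x_t\|^2+\|u_t\|^2)/m$.

**Lemma 7.5.** $\mathcal C(\mathrm{Alg})\le m\sum_{j=1}^NJ_j(\bar K_j)+C\sqrt\Lambda\,T/m$.

*Proof.* Consider the corrected process first. Sum (6) over block $j\in\{1,\dots,N\}$, with $K=K_j$ and $v_t=\sigma_j\xi_t$. The linear term has mean zero. By Lemma 7.1, the expected cost of the block is at most $m\,\mathbb EJ_j(K_j)+C(1+m\sigma_j^2)$.

Taylor's theorem around the mean gives $\mathbb EJ_j(K_j)\le J_j(\bar K_j)+C\sigma_j^2$. Block 0 and the incomplete final block cost $\lesssim m\le T/m$. By (4), the claimed bound holds for the corrected process.

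The two processes agree unless the corrected one has some $\|x_t\|^2>\sqrt m$, or (C2) or (C3) changes a value. These are at most $3T$ events. By Lemmas 7.1–7.3, each requires a variable of $L^p$ norm $\lesssim p^2m^{-1/4}$ to reach $r/2$. Markov's inequality with $p=m^{1/8}/C$ bounds the probability of their union by $3Te^{-m^{1/8}/C}$.

By Lemma A.1, the realized cost of Algorithm 1 has $L^2$ norm at most $C^{\Lambda^3}T^3$. By Cauchy–Schwarz and (2), the union contributes at most 1 to the expected cost when $C_0$ is large enough. ∎

**Lemma 7.6 (Main Lemma).** *Every $\pi\in\Pi_{S,h}$ satisfies*
$$\mathcal C(\pi)\ge m\sum_{j=1}^NJ_j(\bar K_j)-C\Lambda T/m .$$

*Proof.* In this proof $(x_t,u_t)$ is the trajectory of $\pi$. We may assume $\mathcal C(\pi)\le m\sum_jJ_j(\bar K_j)$, so that $\sum_t\mathbb E(\|x_t\|^2+\|u_t\|^2)\lesssim T$. Put $X_t=\mathbb E\|x_t\|^2$, and choose $T'$ in block $N$ with $X_{T'}\lesssim T/m$.

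Set $\bar K_0=K_0^*$ and $\bar E_0=0$. Define
$$\bar F_j=A_{t_j}+B_{t_j}\bar K_j,\qquad\Sigma_j=\Sigma(\bar F_j)\succeq I,\qquad v_t=u_t-\bar K_{j(t)}x_t,$$
$$s_t^2=\mathbb E\|v_t\|^2,\qquad U=\sum_{t<T'}s_t^2,\qquad g_t=2\,\mathbb E[v_t^\top\bar E_{j(t)}x_t].$$

**Step 1: Reduction to the linear terms.** Lemma 7.1 gives $X_t\lesssim1+\sum_{i<t}\rho^{t-1-i}s_i^2$. Therefore
$$\sum_{t\in\mathcal T}X_t\lesssim|\mathcal T|+U\qquad\text{for every }\mathcal T\subseteq\{1,\dots,T'\}.\tag{7}$$

Sum (6) over $t<T'$ with $K=\bar K_{j(t)}$. The matrices $P(\bar F_j,\bar K_j)$ of adjacent blocks differ by $\lesssim\zeta+m\delta\lesssim1/\Lambda$. By (7), the block boundaries contribute at most $C(T/m+U)/\Lambda$. The terminal term, the drift errors and the omitted part of block $N$ contribute at most $CT/m$. For large $\Lambda$ we obtain
$$\mathcal C(\pi)\ge m\sum_{j=1}^NJ_j(\bar K_j)+\sum_{t<T'}g_t+\frac{3\alpha}4U-\frac{CT}m .\tag{8}$$

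Also $|g_t|\le\alpha s_t^2/8+C\zeta^2X_t$. By (7), every set $\mathcal T$ of times before $T'$ satisfies
$$\sum_{t\in\mathcal T}|g_t|\le\frac\alpha4U+C\zeta^2|\mathcal T|.\tag{9}$$
If $m^2\delta\le\Lambda m^{-1/2}$, then $\zeta^2\le4/m$, and (8) and (9) prove the lemma.

Assume from now on that $m^2\delta>\Lambda m^{-1/2}$, and put $\lambda=h^{-1/2}$. Then $m>\delta^{-2/5}$, so the definition of $m$ gives $S\le T/m^2$ and $m^2\delta\le\lambda$. It follows that $h<m/\Lambda^2$ and $\zeta\le2\lambda/\Lambda$.

Let $\Delta_j=\bar K_j-\bar K_{j+1}=\eta_j(\bar E_j+b_j)$. Since $m\delta\le2\eta_j\zeta$, Lemmas 5.1 and 7.4 give, for $j\ge1$,
$$\|\bar E_j\|\lesssim\frac\lambda\Lambda,\qquad\|\Delta_j\|+\|\bar F_{j+1}-\bar F_j\|+\|\Sigma_{j+1}-\Sigma_j\|+\|\bar E_{j+1}-\bar E_j\|\lesssim\frac{\eta_j\lambda}\Lambda.\tag{10}$$

Call a block $j\in\{1,\dots,N\}$ *regular* if it is not the last of its cycle. Call the last $m-h$ times of a regular block *regular* too. The regular blocks of a cycle contain no breakpoint, so $\pi$ uses a single map on them.

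At most $4hT/m$ times before $T'$ are not regular. By (9), they contribute at least $-\alpha U/4-CT/m$ to (8). It remains to prove
$$\sum_{t\text{ regular}}g_t\ge-\frac\alpha4U-\frac{C\Lambda T}m.\tag{11}$$

**Step 2: The comparator's input is close to Gaussian.** Let $t$ be a regular time in block $j$, and let $\mu_t$ be the law of $(x_{t-h+1},\dots,x_t)$. Let $\nu_j$ be the law of $h$ consecutive states of the stationary chain $y_{i+1}=\bar F_jy_i+w_i$. Put
$$H_t=\mathrm{KL}(\mu_t\|\nu_j),\qquad q_t^2=s_t^2+H_t/h .$$

Within the block, $x_{i+1}=\bar F_jx_i+\phi_i+w_i$. The term $\phi_i$ is determined before $w_i$ and satisfies $\mathbb E\|\phi_i\|^2\lesssim s_i^2+X_i/m^2$.

Drive $y$ by the same noise, starting from an independent $y_{t_j}\sim N(0,\Sigma_j)$. For $a=t-h+1>t_j$,
$$x_a-y_a=\bar F_j^{\,a-t_j}(x_{t_j}-y_{t_j})+\sum_{i=t_j}^{a-1}\bar F_j^{\,a-1-i}\phi_i .$$
Given everything before $w_{a-1}$, both $x_a$ and $y_a$ are Gaussian with covariance $I$, and their means differ by this vector. Each later transition of $x$ differs from the reference transition by the mean shift $\phi_i$. The chain rule and joint convexity of relative entropy give
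$$2H_t\le\mathbb E\|x_a-y_a\|^2+\sum_{i=a}^{t-1}\mathbb E\|\phi_i\|^2 .$$
Since $\|\bar F_j^{\,n}\|\lesssim\rho^n$, the sum of $H_t$ over the regular times of the block is $\lesssim1+X_{t_j}+h\sum_{i\in\text{block }j}\mathbb E\|\phi_i\|^2$. Summing over blocks and using (7),
$$\sum_{t\text{ regular}}q_t^2\lesssim U+T/m.\tag{12}$$

**Step 3: Clipping and change of measure.** Fix a cycle that has a regular block, and let $\pi_\circ$ be the map used on its regular blocks. For a window $Y$ with last state $x$, put $V_j(Y)=\pi_\circ(Y)-\bar K_jx$. Let $\psi$ be the projection of $\mathbb R^k$ onto the ball of radius $\lambda$ about the origin. For every block of the cycle, including the last, define
$$M_j=\mathbb E_{\nu_j}[\psi(V_j)x^\top],\qquad n_j=\|\psi(V_j)\|_{L^2(\nu_j)},\qquad f_j=\sqrt h\,\|\bar E_j\|^2 .$$
Then $\|M_j\|\lesssim n_j\le1$ and $f_j\lesssim1$. For a regular time $t$ in block $j$, (F3) gives
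$$n_j\le s_t+\lambda\Big(\int(\sqrt{\mu_t}-\sqrt{\nu_j})^2\Big)^{1/2}\le2q_t.\tag{13}$$

We claim that
$$|g_t-2\langle\bar E_j,M_j\rangle|\lesssim\Lambda^{-1/8}q_t^2+\Lambda^{3/8}f_j^2.\tag{14}$$
Put $\epsilon=\Lambda^{-1/8}$ and $\mathcal G=\{Y:\|\bar E_j\|\|x\|\le\epsilon\lambda\}$. We split
$$\tfrac12g_t-\langle\bar E_j,M_j\rangle=\int V_j^\top\bar E_jx\,d\mu_t-\int\psi(V_j)^\top\bar E_jx\,d\nu_j$$
over $\mathcal G$ and its complement.

On $\mathcal G$, use $\|v-\psi(v)\|\le\|v\|^2/\lambda$ and $|\mu_t-\nu_j|=(\sqrt{\mu_t}+\sqrt{\nu_j})\,|\sqrt{\mu_t}-\sqrt{\nu_j}|$. The contribution is at most
$$\epsilon s_t^2+\epsilon\lambda(s_t+n_j)\sqrt{H_t}\lesssim\epsilon q_t^2$$
in absolute value.

For the complement, let $c'=1/(8\operatorname{Tr}\Sigma_j)$, so that $\mathbb E_{\nu_j}[\|x\|^2e^{c'\|x\|^2}]\lesssim1$. Since $\mathbf 1_{\mathcal G^c}\le h\|\bar E_j\|^2\|x\|^2/\epsilon^2$, (F3) gives
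$$c'\,\mathbb E_{\mu_t}[\|x\|^2\mathbf 1_{\mathcal G^c}]\le H_t+\mathbb E_{\nu_j}[e^{c'\|x\|^2}\mathbf 1_{\mathcal G^c}]\le H_t+Ch\|\bar E_j\|^2/\epsilon^2 .$$
The same bound holds with $\nu_j$ in place of $\mu_t$. Under either law, (10) then yields
$$\|\bar E_j\|^2\,\mathbb E[\|x\|^2\mathbf 1_{\mathcal G^c}]\lesssim q_t^2/\Lambda^2+f_j^2/\epsilon^2 .$$
By Cauchy–Schwarz and (13), the complement contributes $\lesssim q_t(q_t/\Lambda+f_j/\epsilon)\lesssim\epsilon q_t^2+\epsilon^{-3}f_j^2$. This proves (14).

**Step 4: The motion of $M_j$.** Let $j$ be regular. The precision matrix $\Omega_j$ of $\nu_j$ has the quadratic form
$$y_1^\top\Sigma_j^{-1}y_1+\sum_{i<h}\|y_{i+1}-\bar F_jy_i\|^2 .$$
By (10), $\|\Omega_{j+1}-\Omega_j\|_2\lesssim\eta_j\lambda/\Lambda$. The blocks of the covariance $\Omega_j^{-1}$ decay geometrically away from the diagonal, so $\|\Omega_j^{-1}\|_2\lesssim1$ uniformly in $h$. Hence the vector $\tau$ of the $dh$ eigenvalues of $\Omega_j^{-1/2}(\Omega_{j+1}-\Omega_j)\Omega_j^{-1/2}$ satisfies
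$$\|\tau\|\lesssim\sqrt h\,\eta_j\lambda/\Lambda=\eta_j/\Lambda .$$

Under $\nu_j$, the log-likelihood ratio $\log(\nu_{j+1}/\nu_j)$ is distributed as $\frac12\sum_i(\log(1+\tau_i)-\tau_i\mathsf g_i^2)$, with independent standard normals $\mathsf g_i$. By (F1), its $L^p$ norm is $\lesssim p\|\tau\|$. Expanding the exponential gives
$$\|\nu_{j+1}/\nu_j-1\|_{L^4(\nu_j)}\le\sum_{i\ge1}\frac{(Ci\|\tau\|)^i}{i!}\lesssim\frac{\eta_j}\Lambda.\tag{15}$$

Now $V_{j+1}=V_j+\Delta_jx$, and
$$M_{j+1}-M_j=\mathbb E_{\nu_j}\big[(\psi(V_{j+1})-\psi(V_j))x^\top\big]+\mathbb E_{\nu_j}\big[\psi(V_{j+1})x^\top(\nu_{j+1}/\nu_j-1)\big].$$
For the first term we use
$$\|\psi(v+w)-\psi(v)-w\|\le\frac2\lambda\|w\|\big(\|\psi(v)\|+\|w\|\big).$$
Indeed, the left side vanishes if $\|v\|+\|w\|\le\lambda$. Otherwise it is at most $2\|w\|$, while $\|\psi(v)\|+\|w\|\ge\lambda$.

For the second term we use Hölder's inequality with exponents $2,4,4$, together with (15) and $\|\psi(V_{j+1})\|_{L^2(\nu_j)}\le n_j+C\|\Delta_j\|$. By (10), the two bounds give
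$$\|M_{j+1}-M_j-\Delta_j\Sigma_j\|\lesssim\frac{\eta_j}\Lambda(n_j+\eta_j).\tag{16}$$

**Step 5: The potential.** Define
$$W_j=M_j-\sqrt\Lambda\,h\|\bar E_j\|^2\bar E_j,\qquad\Phi_j=\frac{\operatorname{Tr}(W_j\Sigma_j^{-1}W_j^\top)}{\eta_j}\ge0,\qquad\chi_j=n_j+f_j+\eta_j .$$
The cubic term in $W_j$ will pay for the term $f_j^2$ in (14).

By (10), the cubic term has norm $\lesssim\Lambda^{-1/2}f_j$. Its increment from $j$ to $j+1$ has norm
$$\lesssim\sqrt\Lambda\,h\big(\|\bar E_j\|^2+\eta_j^2\lambda^2\big)\frac{\eta_j\lambda}\Lambda\le\Lambda^{-1/2}\eta_j\chi_j .$$
Together with (16), this gives, for regular $j$,
$$\|W_{j+1}-W_j-\Delta_j\Sigma_j\|\lesssim\Lambda^{-1/2}\eta_j\chi_j,\qquad\|W_j\|+\|W_{j+1}\|\lesssim\chi_j .$$

Within a cycle, $1/\eta_{j+1}-1/\eta_j=1/\Lambda$. So (10) gives $\|\Sigma_{j+1}^{-1}/\eta_{j+1}-\Sigma_j^{-1}/\eta_j\|\lesssim1/\Lambda$. Expanding the square in $\Phi_{j+1}$, we get
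$$\Phi_{j+1}-\Phi_j\le2\langle\bar E_j+b_j,W_j\rangle+C\Lambda^{-1/2}\chi_j^2+C\|\Delta_j\|^2/\eta_j .$$
The terms on the right satisfy
$$\begin{aligned}\langle\bar E_j,W_j\rangle&=\langle\bar E_j,M_j\rangle-\sqrt\Lambda f_j^2,\\ \langle b_j,W_j\rangle&\lesssim\Lambda^{-1/2}\chi_j^2+\sqrt\Lambda/m,\\ \|\Delta_j\|^2/\eta_j&\lesssim\eta_jf_j+1/m\le f_j^2+\eta_j^2+1/m .\end{aligned}$$
For large $\Lambda$ it follows that
$$2\langle\bar E_j,M_j\rangle\ge\Phi_{j+1}-\Phi_j+\sqrt\Lambda f_j^2-C\Lambda^{-1/2}n_j^2-C\eta_j^2-C\sqrt\Lambda/m.\tag{17}$$

The potential telescopes over the regular blocks of each cycle. It ends nonnegative, and it starts at most $C\Lambda$ because $\eta_j=1/\Lambda$ in the first block. There are at most $2T/m^2$ cycles.

Sum (17) over regular blocks, multiply by $m-h$, and apply (4), (13) and (14):
$$\sum_{t\text{ regular}}g_t\ge(m-h)\big(\sqrt\Lambda-C\Lambda^{3/8}\big)\sum_{j\text{ regular}}f_j^2-C\Lambda^{-1/8}\sum_{t\text{ regular}}q_t^2-\frac{C\Lambda T}m .$$
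For large $\Lambda$ the first term is nonnegative. By (12), the second is at least $-\alpha U/4-CT/m$. This proves (11). ∎

**Proof of Theorem 4.1.** Lemmas 7.5 and 7.6 bound the regret by $C\Lambda T/m$. By the definition of $m$,
$$T/m\le2\min\big\{\sqrt{ST}+T\delta^{1/2}h^{1/4},\ T\delta^{2/5}\big\}.$$
The proofs impose finitely many polynomial lower bounds on $\Lambda$, and then on $C_0$. Both can therefore be taken polynomial in the relevant constants. ∎

## 8 Conclusion

Under drift $O(1/T)$, a preconditioned policy gradient method competes with all finite-memory feedback laws at the optimal rate in $T$, $S$ and $h$. For faster drift we prove only the upper bound. We also leave open how to adapt to an unknown drift rate, memory or partition.

## Appendix A: The Fallback

**Lemma A.1.** *The realized cost of Algorithm 1 has $L^2$ norm at most $C^{\Lambda^3}T^3$.*

*Proof.* Before an abort, $\|x_t\|\le m^{1/4}$ and $\|u_t\|\le m^{5/4}+\|\xi_t\|$. So the state at the abort has $L^4$ norm $\lesssim T$. The abort occurs at a stopping time, so the later noise is i.i.d. and independent of that state.

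Put $n=\Lambda^3$ and consider a round starting at time $s$. Let $\mathcal A$ be the event that $\|w_t\|\le\sqrt T$ throughout the round. On $\mathcal A$, for large $C_0$, every time in the round satisfies
$$\mathrm{res}_t(\theta_s)\le2n\delta+T^{-1/2}\le1/n .$$

We first count the mistakes on $\mathcal A$. Let $\bar z_t=z_t/(\|z_t\|+T)$ and $\Gamma=I/n+\sum_i\bar z_i\bar z_i^\top$, where the sum is over the earlier mistakes of the round. The current model has residual at most $1/n$ at each of them, so $\|(\hat\theta-\theta_s)\bar z_i\|\le2/n$. Hence $\|(\hat\theta-\theta_s)\Gamma^{1/2}\|^2\le C/n$.

A new mistake at time $t$ has $\|(\hat\theta-\theta_s)\bar z_t\|\ge1/(2\Lambda)$. This forces $\bar z_t^\top\Gamma^{-1}\bar z_t\ge\Lambda/C\ge1$, so $\det\Gamma$ at least doubles. The eigenvalues of $\Gamma$ stay in $[1/n,\,n+1/n]$. The round therefore has at most $M=(d+k)\log_2(1+n^2)$ mistakes.

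Now measure the state in the norm of the current $P^*(\hat\theta)$. By Lemma 5.1(a), a step without a mistake multiplies this norm by at most $(1+\rho)/2$ and adds at most $T$. On $\mathcal A$, a mistake multiplies it by at most $C$ and adds at most $CT$. For large $\Lambda$ we have $C^{M+1}((1+\rho)/2)^{n-M}\le1/4$. Thus
$$\|x_{s+n}\|\le\tfrac14\|x_s\|+C^nT\qquad\text{on }\mathcal A .$$

On any outcome, all states of the round have norm at most $C^n(\|x_s\|+\sum_{t=s}^{s+n-1}\|w_t\|)$. The event $\mathcal A^c$ is independent of $x_s$ and has probability at most $2dn\,e^{-T/(2d)}$. For large $C_0$ it follows that
$$\|x_{s+n}\|_{L^4}\le\tfrac12\|x_s\|_{L^4}+C^nT .$$
Iterating, every state and action has $L^4$ norm at most $C^nT$. Summing the stage costs proves the lemma. ∎

## Appendix B: Lower Bounds

Notation in this appendix is local to it. Take $Q=I$, $R=1$, $K_0=0$ and $x_t=(y_t,z_t)$, with
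$$y_{t+1}=\tfrac12y_t+b_tu_t+w_t,\qquad z_{t+1}=\frac t{2T}z_t+w_t',\qquad|b_t|\le\varepsilon\le\tfrac1{30}.$$
The assumptions hold with the constants of Theorem 4.2 whenever $|b_{t+1}-b_t|\le1/T$. The coordinate $z$ is uncontrolled and serves as a noisy clock.

Let $p_{T+1}=0$ and $p_t=1+p_{t+1}/4$, so that $1\le p_t\le4/3$ for $t\le T$. Telescoping $p_ty_t^2$ shows that every policy of finite cost satisfies
$$\mathcal C(\pi)-\mathcal C(0)=\sum_t\mathbb E\big[(1+p_{t+1}b_t^2)u_t^2+p_{t+1}b_tu_ty_t\big],\tag{18}$$
where $\mathcal C(0)$ is the cost of playing zero. It does not depend on $(b_t)$.

Write $y_t=y_t^0+y_t^1$, where $y^0$ is the response to the noise and $y^1$ the response to the inputs. Then $y_t^0$ is a centered Gaussian of variance at most $4/3$. With $U=\sum_t\mathbb Eu_t^2$, Young's convolution inequality gives
$$\sum_t\mathbb E(y_t^1)^2\le4\varepsilon^2U.\tag{19}$$

### B.1 Proof of Theorem 4.2

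For a small absolute constant $c_1$, set
$$n=\max\Big\{1,\Big\lfloor c_1\min\big(\max(S,\sqrt h),\,T^{1/5}\big)\Big\rfloor\Big\},\qquad\ell=\lfloor T/n\rfloor,\qquad\varepsilon=\frac{\ell^{-1/4}}{30}.$$
For $i\le n$, define the cell $I_i=\{(i-1)\ell+1,\dots,i\ell\}$. Draw independent uniform signs $\omega_1,\dots,\omega_n$. For $t\in I_i$, put
$$b_t=\varepsilon\omega_i\varphi_t,\qquad\varphi_t=\big(1-4|t/\ell-i+\tfrac12|\big)_+ ,$$
and put $b_t=\varphi_t=0$ for $t>n\ell$. Since $\ell\ge T^{4/5}/2$, the drift is at most $4\varepsilon/\ell\le1/T$. For large $T$, we have $\sum_t\varphi_t\ge T/10$ and $\varphi_1=\varphi_T=0$.

**The learner gains little.** We may assume that its cost is finite for every sign vector. Let $\mathcal F_t$ be generated by its random seed and $x_1,\dots,x_t$. For $t\in I_i$, put $\hat\omega_t=\mathbb E[\omega_i\mid\mathcal F_t]$. Let $U_i=\sum_{t\in I_i}\mathbb Eu_t^2$, where expectations now include the signs.

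The history before $I_i$ is independent of $\omega_i$. Each transition at a time $s\in I_i$ adds at most $\varepsilon^2\mathbb Eu_s^2/2$ to the mutual information, by comparison with the transition that has $b_s=0$. Pinsker's inequality gives
$$\mathbb E\hat\omega_t^2\le2I(\omega_i;\mathcal F_t)\le\varepsilon^2U_i .$$
Since $|\hat\omega_t|\le1$, Cauchy–Schwarz gives $\mathbb E[\hat\omega_t^2y_t^2]\le5\varepsilon\sqrt{U_i}+2\mathbb E(y_t^1)^2$. Conditioning on $\mathcal F_t$ also gives
$$\mathbb E[p_{t+1}b_tu_ty_t]\ge-\tfrac12\mathbb Eu_t^2-\varepsilon^2\mathbb E[\hat\omega_t^2y_t^2].$$
Substituting in (18) and using (19),
$$\mathbb E_\omega\,\mathcal C(\mathrm{learner})-\mathcal C(0)\ge\sum_i\Big(\frac{U_i}4-5\varepsilon^3\ell\sqrt{U_i}\Big)\ge-25n\varepsilon^6\ell^2\ge-\frac{\varepsilon^2T}{32400}.\tag{20}$$

**The comparator can find its cell.** We construct a guess $\hat\imath_t$ that depends only on the segment and the last $h$ states, and satisfies
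$$\Pr(\hat\imath_t\ne i)\le1/100\qquad\text{whenever }t\in I_i,\ \varphi_t>0.\tag{21}$$
Every time within $\ell/4$ of such a $t$ lies in $I_i$. So it suffices to estimate $t$ to that accuracy and return the nearest cell.

If $n=1$, there is nothing to do. If $n>1$ and $S\ge\sqrt h$, each segment has length at most $2T/S\le4c_1\ell\le\ell/4$. Its first time is then a good enough estimate.

Otherwise, let $h'=\lfloor n^2/c_1^2\rfloor\le\min(h,T^{2/5})$. For $t\ge h'$, define
$$\hat G_t=\frac1{h'-1}\sum_{s=t-h'+1}^{t-1}z_sz_{s+1},\qquad G_t=\mathbb E\hat G_t .$$
By induction, $\mathbb Ez_s^2$ is nondecreasing, and it is at least 1 for $s\ge2$. Since $\mathbb Ez_sz_{s+1}=\frac s{2T}\mathbb Ez_s^2$, we get $G_{t+1}-G_t\ge1/(2T)$. The Gaussian sequence $(z_s)$ has covariance of operator norm at most 4, so $\operatorname{Var}\hat G_t\le16/(h'-1)$.

Let $\hat t$ minimize $|G_s-\hat G_t|$ over $h'\le s\le T$. This is a fixed function of the window, and $|\hat t-t|\le4T|\hat G_t-G_t|$. By Chebyshev's inequality,
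$$\Pr(|\hat t-t|>\ell/4)=O(n^2/h')=O(c_1^2).$$
For large $T$, every $t$ with $\varphi_t>0$ exceeds $\ell/4\ge h'$. Taking $c_1$ small gives (21).

**The comparator gains more.** For given signs, consider the policy
$$u_t=-\frac\varepsilon{80}\,\omega_{\hat\imath_t}\operatorname{sgn}(y_t),$$
which lies in $\Pi_{S,h}$. Under it, $\mathbb Ey_t^2\le2$, and $\mathbb E|y_t|\ge\sqrt{2/\pi}$ for $t\ge2$. For $t\in I_i$ with $\varphi_t>0$, (21) and Cauchy–Schwarz give
$$\mathbb E\big[\omega_i\omega_{\hat\imath_t}|y_t|\big]\ge\sqrt{2/\pi}-2\sqrt2/10\ge\tfrac12 .$$
By (18),
$$\mathcal C(\pi)-\mathcal C(0)\le\frac{2\varepsilon^2T}{6400}-\frac{\varepsilon^2T}{1600}=-\frac{\varepsilon^2T}{3200}.$$
Combined with (20), this shows that the regret averaged over the signs is at least $\varepsilon^2T/6400=\Omega(\sqrt{nT})$. Some sign vector attains at least this average. The definition of $n$ gives the theorem. ∎

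### B.2 Proof of Proposition 4.3

Take $b_t=\varepsilon\cos(\pi St/T)$ with a small constant $\varepsilon\le1/(\pi S)$, so that the drift is at most $1/T$.

First let $u_t=k_ty_t+k_t'z_t$, with gains constant on each segment. Fresh noise gives $\mathbb Eu_t^2\ge k_t^2$ for $t\ge2$, so $\sum_tk_t^2\le2U$. Since $z$ is centered and independent of $y^0$,
$$\mathbb E[u_ty_t]=\mathbb E[u_ty_t^1]+k_t\mathbb E[y_t^1y_t^0]+k_t\mathbb E(y_t^0)^2 .$$
By (19), the first two terms contribute $O(\varepsilon^2U)$ to (18). On each segment $\sum_tb_t=O(1)$, and also $\sum_t|p_{t+1}\mathbb E(y_t^0)^2-16/9|=O(1)$. So the third term contributes $O(\sqrt U)$. For small $\varepsilon$, every such policy satisfies
$$\mathcal C(\pi)-\mathcal C(0)\ge U/2-O(\sqrt U)\ge-O(1).$$

Now, on segment $i$, play $u_t=(-1)^{i+1}a\,z_t^2\operatorname{sgn}(y_t)$ for a constant $a>0$. Then $\mathbb Eu_t^2=O(a^2)$ and $\|y_t^1\|_{L^2}=O(a)$, so
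$$\mathbb E[u_ty_t]=(-1)^{i+1}a\,\mathbb Ez_t^2\,\mathbb E|y_t^0|+O(a^2).$$
As $t/T\to s\in(0,1)$, the factors $p_{t+1}$ and $\mathbb E|y_t^0|$ tend to positive constants, while $\mathbb Ez_t^2\to(1-s^2/4)^{-1}$, which is strictly increasing in $s$.

On segment $i$, the function $(-1)^{i+1}\cos(\pi Ss)$ is strictly decreasing and has integral zero. Its integral against $(1-s^2/4)^{-1}$ is therefore negative. By (18), for some $c'>0$ independent of $a$,
$$\big(\mathcal C(\pi)-\mathcal C(0)\big)/T\le-c'a+O(a^2)+o(1).$$
A small fixed $a$ gives $\mathcal C(\pi)-\mathcal C(0)\le-\Omega(T)$. ∎
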